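# Lower bounds on candidate sets for constrained assortment optimization under nested logit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study candidate sets for the two-level nested logit model, that is, families of assortments containing an optimal one for every no-purchase weight. There are $m$ nests with dissimilarity parameters in $(0,1)$, at most $n$ products per nest, and a cardinality limit $C\le n$. With one limit per nest, Xie gave a candidate set of size $O(mn^2)$. For $C\le n/2$ we show that the worst-case size is, up to constants, $m$ times the maximum number of $C$-sets of $n$ planar points. With one joint limit, the worst-case size is $\Theta(nC)$ for two nests and $\Theta(nC^2)$ for three or four. For large fixed $m$, the exponent of $C$ lies between $\Omega(\sqrt{\log m}/\log\log m)$ and $\lceil\log_2 m\rceil$, so no polynomial bound holds for all $m$.

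## 1. Introduction

Many algorithms for assortment optimization first reduce the feasible assortments to a short list and then search that list. The length of the shortest possible list limits what this approach can achieve.

Under the multinomial logit model with $n$ products and a limit $C$, Rusmevichientong, Shen and Shmoys [13] found a list of size $O(nC)$. Under the nested logit model, Davis, Gallego and Topaloglu [4] solved the unconstrained problem. Gallego and Topaloglu [9] treated *disjoint-cardinality constraints*, with one limit per nest. Feldman and Topaloglu [7] treated a *joint-cardinality constraint* on the total number of products.

For disjoint constraints, Xie [15] built a list of $O(mn^2)$ complete assortments and enumerated it in $O(mn^2\log mn)$ time. That list does not depend on the no-purchase weight $v_0$. We therefore call a family of feasible assortments a *candidate set* if it contains an optimal assortment for every $v_0>0$.

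In this paper we ask how far Xie's bound can be lowered, and whether it extends to a joint constraint. The table gives the worst-case size of a smallest candidate set, for any prescribed dissimilarity parameters in $(0,1)$ and $1\le C\le n$.

| Constraint | Worst-case size |
|---|---|
| disjoint, $C\le n/2$ | $\Theta(m\,\kappa(n,C))$ |
| joint, $m=2$ | $\Theta(nC)$ |
| joint, $m=3,4$ | $\Theta(nC^2)$ |
| joint, $m\ge3$ | $\Omega(mnC^2)$, and at most $4mn(C+1)^{\lceil\log_2m\rceil}$ |
| joint, $L=\min\{\log m,\log\log C\}$ large | at least $mn\,C^{\Omega(\sqrt L/\log L)}$ |

Here $\kappa(n,C)$ is the maximum number of linear pieces of the sum of the $C$ largest of $n$ affine functions. By duality it is, up to a constant factor, the maximum number of $C$-sets of $n$ planar points.

Thus the bound $O(mn^2)$ is tight for two nests under a joint constraint and false for three. With $m=n=C$, a candidate set may need $n^{(\log\log n)^{1/2-o(1)}}$ assortments, although the problem for a single $v_0$ is solvable in polynomial time [7]. We know of no earlier lower bounds for these candidate sets. We do not determine the exact exponent for $m\ge5$.

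Our upper bounds use standard tools: levels in line arrangements, as in [3], and Gusfield's halving argument [10]. Superpolynomial bounds for parametric problems go back to Carstensen [2], whose knapsack weights are too large to be represented by numbers of products. Our last bound needs small weights. It builds on the discovery of Dvir and Liu [6] that Toeplitz matrices are sums of a low-rank and a sparse matrix. Small-weight knapsacks are also related to the $\tau$-conjecture for Newton polygons [11], recently disproved in [16]. We do not use that work.

Section 2 reviews the problem. Section 3 proves the first four rows of the table, and Section 4 proves the last.

## 2. Review of the problem

### 2.1 Problem description

Product $j$ of nest $i$ has weight $v_{ij}>0$ and revenue $r_{ij}>0$, and nest $i$ has parameter $\gamma_i\in(0,1)$. For a set $S_i$ of products in nest $i$, let $V_i(S_i)$ be its total weight and $R_i(S_i)$ its weighted average revenue. The assortment $S=(S_1,\dots,S_m)$ earns
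$$\Pi(S)=\frac{\sum_iV_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_iV_i(S_i)^{\gamma_i}}.$$
The disjoint constraints are $|S_i|\le C$ for all $i$. The joint constraint is $\sum_i|S_i|\le C$.

Fix $\gamma_1,\dots,\gamma_m$ and $1\le C\le n$. Let $T_{\rm dis}$ and $T_{\rm joint}$ be the maximum, over instances with at most $n$ products per nest, of the size of a smallest candidate set.

### 2.2 The parametric formulation

Put $f_i(S_i,z)=V_i(S_i)^{\gamma_i}(R_i(S_i)-z)$, with $f_i(\emptyset,z)=0$, and
$$H(S,z)=\sum_if_i(S_i,z),\qquad G(z)=\max_{S\text{ feasible}}H(S,z).$$
Call a nonempty assortment *essential* if it is the unique maximizer of $H(\cdot,z)$ for some $z>0$. We call such a $z$ its *witness*.

**Proposition 1 (Size of a candidate set).** *The size of a smallest candidate set is the number of linear pieces of $G$ on $\{z>0:G(z)>0\}$. Every candidate set contains all essential assortments.*

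*Proof.* The difference $\Pi(S)-z$ has the sign of $H(S,z)-v_0z$. So the optimal revenue $Z^*$ solves $G(z)=v_0z$, and the optimal assortments are the maximizers of $H(\cdot,Z^*)$. As $v_0$ varies, $Z^*$ takes every value in the stated interval. One assortment per piece suffices. At an interior point of a piece, every maximizer $S$ has $H(S,\cdot)$ equal to that piece, so one per piece is also needed. An essential assortment with witness $z$ is the only optimum for $v_0=G(z)/z$. ∎

## 3. The polynomial bounds

### 3.1 The bounds for an individual nest

We drop the nest index and write
$$g_k(z)=\max_{|S|\le k}f(S,z),\qquad F_k(u)=\max_{|S|\le k}\sum_{j\in S}v_j(r_j-u).$$
The first lemma is a form of the linearization in [4, 9].

**Lemma 1.** *The function $g_k$ has no more pieces than $F_k$. Without a size limit, every maximizer of $f(\cdot,z)$ with positive value has the form $\{j:r_j>u\}$.*

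*Proof.* Let $S$ attain $g_k(z)=\phi>0$. The points $\big(V(S'),\sum_{j\in S'}v_j(r_j-z)\big)$ with $|S'|\le k$ lie on or below the strictly concave curve $V\mapsto\phi V^{1-\gamma}$, and the point of $S$ lies on it. The tangent there gives a value $u$ such that $F_k(u)$ is attained exactly by the sets with the same $V$ and $R$ as $S$. Hence distinct nonzero pieces of $g_k$ give distinct nonzero pieces of $F_k$, and both functions have a zero piece. Without a size limit, the same property forces $S=\{j:r_j>u\}$. ∎

**Lemma 2.** *The functions $g_0,\dots,g_C$ have at most $4nC$ pieces in total.*

*Proof.* We count the pieces of the $F_k$. A small perturbation cannot decrease their number, so assume the lines $v_j(r_j-u)$ are in general position. As $u$ increases, a line overtaken by $C$ others never returns to the top $C$. So there are at most $nC$ exchanges between ranks $k$ and $k+1$ with $k\le C$, and each affects only $F_k$. At most $C$ lines cross zero while in the top $C$, and each affects at most $C$ functions. The total is at most $nC+C^2+C+1$. ∎

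**Theorem 1.** *With $\kappa=\kappa(n,C)$, we have $m(\kappa-1)+1\le T_{\rm dis}\le m(\kappa+C)$.*

*Proof.* The function $F_C$ is the sum of the $C$ highest lines until the lowest of them reaches zero. After that it has at most $C$ further pieces. Lemma 1 gives the upper bound.

For the lower bound, take functions $a_j-b_ju$ attaining $\kappa$. After an affine change of $u$, all breakpoints of the sum of the $C$ largest lie in $(1-\gamma,1)$. Let $v_j=1+\varepsilon b_j$ and $v_jr_j=1+\varepsilon a_j$. At $\varepsilon=0$ we have $f(S,z)=|S|^\gamma(1-z)$, so for fixed $z\in(0,1)$ and small $\varepsilon$ every maximizer has size $C$. For such sets,
$$f(S,z)=C^\gamma(1-z)+\varepsilon C^{\gamma-1}\sum_{j\in S}(a_j-b_ju)+O(\varepsilon^2),\qquad u=1-\gamma+\gamma z.$$
Choose one $u$ inside each of the $\kappa$ pieces. For small $\varepsilon$, the corresponding values of $z$ have pairwise disjoint sets of maximizers. So $g_C$ has at least $\kappa-1$ breakpoints in $(0,1)$ at which it is positive. Do this in every nest, and scale the revenues of each nest so that no two nests share a breakpoint. ∎

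Let $C\le n/2$. Tangents to a parabola give $\kappa\ge n-C+1$, so $T_{\rm dis}=\Theta(m\kappa)$. Tóth [14] proved $\kappa\ge n\exp(\Omega(\sqrt{\log C}))$, and Dey [5] proved $\kappa=O(nC^{1/3})$. A power saving for $C=n/2$ is given in [12]. Xie's bound can therefore be lowered, but not to $mn\,(\log n)^{O(1)}$.

### 3.2 Two kinds of nests

Write $W(S)=\sum_{j\in S}v_j(r_j-1)$, so that
$$f(S,1-\lambda)=V^{\gamma-1}W+\lambda V^\gamma. \tag{1}$$
Given *slopes* $0<s_1<\dots<s_K$ and *values* $\phi_1,\dots,\phi_K$, a *ladder* is the list of $K$ products whose prefixes $[k]=\{1,\dots,k\}$ satisfy
$$V([k])=s_k^{1/\gamma},\qquad W([k])=\phi_kV([k])^{1-\gamma}.$$
Then $f([k],1-\lambda)=\phi_k+\lambda s_k$.

**Lemma 3.** *If all values equal $\phi>0$, then $r_1>\dots>r_K>1$, and $f(S,1)<\phi$ unless $S$ is a nonempty prefix. For any values, multiplying all slopes by one positive constant changes neither $f(S,1)$ nor the signs of the $r_j-1$.*

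*Proof.* The numbers $r_j-1$ are the slopes of consecutive chords of the increasing, strictly concave curve $\phi V^{1-\gamma}$, starting at the origin. Since they decrease strictly, the point $(V(S),W(S))$ of a set that is not a prefix lies strictly below this chain of chords. Scaling the slopes by $a$ multiplies every $V(S)$ by $a^{1/\gamma}$ and every $W(S)$ by $a^{(1-\gamma)/\gamma}$. ∎

The second kind of nest has products whose marginal value is a sawtooth function of $z$. Fix an integer $N\ge1$. The *test points* are
$$z_t=1-\varepsilon^3t,\qquad t=2N^2j+\tau,\qquad j\in\{1,\dots,N\},\quad \tau\in\mathbb Z,\ |\tau|<N^2.$$
Given $\beta>0$ and reals $\theta,\alpha_1,\dots,\alpha_{N-1}$, put $\mu=(1-\gamma)/\gamma$ and $A=(1+\varepsilon\theta/\mu)/\beta$. A *sawtooth nest* consists of:

- $N$ *heavy* products, forming a ladder with $s_k=1+\varepsilon^2k$ and $\phi_k=A-\varepsilon^5N^2k^2$;
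- $N-1$ *light* products, with $v_l=\delta\beta/\gamma$ and $v_l(r_l-1)=\delta(1+\mu\beta A+\varepsilon^3\alpha_l)$.

We first take $\varepsilon>0$ small, and then take $\delta>0$ small in terms of $\varepsilon$.

**Lemma 4.** *At the test point $z_t$, the unique best set of heavy products is $[j]$. For every set $\Lambda$ of light products,*
$$f([j]\cup\Lambda,z_t)=f([j],z_t)+\delta\sum_{l\in\Lambda}\Big(1+\varepsilon^3(\alpha_l+\beta t+\theta j)+O(\varepsilon^4)\Big)+O(\delta^2).$$

*Proof.* With all values equal to $A$, consecutive heavy revenues would decrease by $\Omega(\varepsilon^2)$. The terms $\varepsilon^5N^2k^2$ change the revenues by $O(\varepsilon^3)$, so they still decrease. By Lemma 1, every best heavy set is a prefix. Now
$$f([k],z_t)=A+\varepsilon^3t+\varepsilon^5(tk-N^2k^2),$$
and this is largest only at $k=j$, because $|t/(2N^2)-j|<1/2$.

At $[j]$ and $\lambda=\varepsilon^3t$, the partial derivatives of (1) are
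$$\partial_Wf=1-\mu\varepsilon^2j+O(\varepsilon^4),\qquad \partial_Vf=-(1-\gamma)A+\mu A\varepsilon^2j+\gamma\varepsilon^3t+O(\varepsilon^4).$$
Since $1/\gamma-\mu=1$, light product $l$ contributes $\delta$ times
$$1+\varepsilon^3\alpha_l+\varepsilon^3\beta t+\mu\varepsilon^2j(\beta A-1)+O(\varepsilon^4).$$
Finally, $\mu(\beta A-1)=\varepsilon\theta$. ∎

### 3.3 The bounds for the whole problem

From now on the constraint is joint. Call an assortment *full* if it has exactly $C$ products.

**Proposition 2 (Two and three nests).** *Let $N=\lfloor C/4\rfloor\ge1$. With at most $C$ products per nest, two nests can have $N^2$ full essential assortments, and three nests can have $N^3$.*

*Proof.* Nests 1 and 2 are sawtooth nests with the following parameters.

| | $\beta$ | $\theta$ | $\alpha_l$ |
|---|---|---|---|
| nest 1 | $N+2$ | $-2N^3-2N$ | $-(N^2+N)(l-\frac12)$ |
| nest 2 | $1$ | $2N^2-2N$ | $-(N+1)(l-\frac12)$ |

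Nest 3 is a ladder of $C$ products with $s_k=2\delta k$ and $\phi_k=1+\delta k+\delta\varepsilon^3\frac N2(C-k)^2$. Thus
$$f_3([k],z_t)=1+\delta k+\delta\varepsilon^3\Big(2tk+\tfrac N2(C-k)^2\Big).$$

Consider a maximizer at a test point. As $\delta\to0$, Lemmas 3 and 4 force the heavy sets to be $[j]$ and the third set to be a prefix $[k]$. Every further product adds $\delta(1+O(\varepsilon^3))$, so the assortment is full. Since the $\alpha_l$ decrease strictly, it uses the first $x$ light products of nest 1 and the first $y$ of nest 2, for some $0\le x,y<N$. Then $k=C-2j-x-y$.

Up to terms independent of $x$ and $y$, the coefficient of $\delta\varepsilon^3$ in $H$ is
$$N\tau x-\tau y-\frac{N^2+N}2x^2-\frac{N+1}2y^2+\frac N2(x+y)^2=\tau(Nx-y)-\frac12(Nx-y)^2.$$
The $N^2$ numbers $Nx-y$ are distinct and have absolute value below $N^2$. Taking $\tau=Nx-y$ therefore makes $(x,y)$ the unique best choice. So all $N^3$ triples $(j,x,y)$ give essential assortments.

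For two nests, delete nest 2 and use $\theta=-2N^3-N$ in nest 1. Then $k=C-j-x$, and the coefficient is $\tau Nx-\frac12(Nx)^2$. ∎

**Proposition 3 (Repetition).** *Suppose that, for all dissimilarity parameters in $(0,1)$, there is an instance with $m_0$ nests, at most $C$ products per nest, and $K$ full essential assortments. Then $T_{\rm joint}\ge\lfloor m/m_0\rfloor\lfloor n/C\rfloor K$.*

*Proof.* There is room for $\lfloor m/m_0\rfloor\lfloor n/C\rfloor$ copies, which we add one at a time. Multiply the revenues and witnesses of the new copy by a constant so large that its witnesses exceed all old revenues. Multiply its weights in nest $i$ by $\eta^{1/\gamma_i}$. These changes preserve its essential assortments.

At a new witness $z$, no maximizer contains an old product. Indeed, if the nest of that product has $f_i<0$, emptying the nest is better. If it has $f_i\ge0$, removing the product raises $\sum v_j(r_j-z)$ and lowers $V_i$, so it raises $f_i$.

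At an old witness, the effect of the new products on $H$ tends to zero with $\eta$. For small $\eta$, the old part of a maximizer is thus the old essential assortment. That assortment is full, so nothing can be added to it. ∎

**Theorem 2.** *For $m\ge2$,*
$$\Omega(mnC)\le T_{\rm joint}\le4mn(C+1)^{\lceil\log_2m\rceil}.$$
*For $m\ge3$ we have $T_{\rm joint}=\Omega(mnC^2)$. In particular, $T_{\rm joint}=\Theta(nC)$ for $m=2$, and $T_{\rm joint}=\Theta(nC^2)$ for $m=3,4$.*

*Proof.* The lower bounds follow from Propositions 2 and 3. When $C<4$, repeat a single nest of $C$ identical products instead.

For a set $B$ of nests, let $g_{B,k}(z)$ be the maximum of $\sum_{i\in B}f_i(S_i,z)$ using at most $k$ products. Let $p(B)$ be the total number of pieces of $g_{B,0},\dots,g_{B,C}$. If $B$ is split into $B'$ and $B''$, then
$$g_{B,k}=\max_{k'\le k}\,(g_{B',k'}+g_{B'',k-k'}).$$
A sum or maximum of convex piecewise-linear functions has at most as many pieces as its terms together. So $g_{B,k}$ has at most $p(B')+p(B'')$ pieces, and $p(B)\le(C+1)(p(B')+p(B''))$. Split the nests along a balanced binary tree and use Lemma 2 at the leaves. At the root only $k=C$ is needed. ∎

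## 4. The construction for many nests

We construct a parametric multiple-choice knapsack problem with small weights, and then replace each class by a ladder. The parameter will have $c\rho$ digits, all of which appear in the optimal solution. The knapsack constraint will have only $O(\rho)$ digits. The number of optimal solutions is then the capacity raised to a power $\Omega(c)$.

Throughout, $h$ is a large integer and $\rho=2^h$.

### 4.1 Multiplying a block of digits

A *word* is a vector in $\mathbb Q^e$. Matrices acting on lists of words have $e\times e$ rational blocks as entries, and their rows and nonzero entries are counted in blocks. A scalar entry stands for a multiple of the identity block.

The next lemma is a version of the theorem of Dvir and Liu [6] with the parameters we need. Its proof adapts the interpolation idea of Alman and Williams [1].

**Lemma 5.** *There are $e\le\rho$ and $\omega=2^{\Theta(\sqrt h\log h)}$ such that, for every $q\le\rho^{2/3}$, the matrix $B=(4^{jk})_{0\le j,k<2q}$ acting on words can be written as $U\Theta+\Sigma$. Here $\Theta$ has at most $q/(4h^3)$ rows, and $\Sigma$ has at most $\omega$ nonzero entries per row. All rational numbers involved have $\rho^{O(1)}$ bits.*

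*Proof.* We first work over $\mathbb C$. Let $Q=p_1\cdots p_a$ be the smallest product of initial primes with $Q\ge4q$. Chebyshev's estimates give $p_a=O(h)$, $a=O(h/\log h)$ and $Q=O(hq)$.

The unitary Fourier matrix $\Phi_p$ of order $p$ satisfies $\Phi_p^4=I$. So $\Phi_p=\mathrm i^{A_p}$, where $A_p$ is a polynomial of degree at most three in $\Phi_p$ and has eigenvalues in $\{0,1,2,3\}$. Put
$$\Phi=\Phi_{p_1}\otimes\dots\otimes\Phi_{p_a},\qquad A=\sum_{j}I\otimes\dots\otimes A_{p_j}\otimes\dots\otimes I.$$
Then $A$ is diagonalizable, has $O(h^2)$ nonzero entries per row, and satisfies $\Phi=\mathrm i^A$.

A random eigenvalue of $A$, counted with multiplicity, is a sum of $a$ independent variables in $[0,3]$. By Hoeffding's inequality, all but a fraction $h^{-5}$ of the eigenvalues lie among $O(\sqrt{a\log h})=O(\sqrt h)$ consecutive integers. Let the polynomials $\pi_\pm$ interpolate $x\mapsto\mathrm i^{\pm x}$ on these integers. Then $\Phi^{\pm1}-\pi_\pm(A)$ has rank at most $Q/h^5$, and $\pi_\pm(A)$ has $h^{O(\sqrt h)}$ nonzero entries per row.

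Under the Chinese remainder identification, every circulant of order $Q$ equals $\Phi\Lambda\Phi^{-1}$ with $\Lambda$ diagonal. It differs from the sparse matrix $\pi_+(A)\Lambda\pi_-(A)$ by rank at most $2Q/h^5\le q/(4h^3)$. Since
$$4^{jk}=2^{j^2}\,2^{-(j-k)^2}\,2^{k^2},$$
$B$ is a submatrix of a rational circulant of order $Q$, up to scaling rows and columns. It therefore has a decomposition with the same rank and sparsity bounds.

Let $Q^*$ be the largest $Q$ used. All entries lie in the field of $4Q^*$-th roots of unity, which contains each $\sqrt{p_j}$ by Gauss sums. Its degree $e$ is at most $\rho$. Replace every entry by its multiplication matrix in the power basis, and factor the low-rank part over $\mathbb Q$. The computation uses interpolation, products of $O(h)$ matrices and Gaussian elimination, on inputs of size $\rho^{O(1)}$. This gives the bound on the bits. ∎

Fix $\nu\in\mathbb Q^e$ and let $X$ be an indeterminate. The *digits* are words $y_0,y_1,\dots$. A *check* is a word $y_w=\sum_i\Theta_{wi}y_i$ with fixed rational blocks $\Theta_{wi}$. Digits and checks together are the *variables*.

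An *expression* is a linear function of the variables with values in $\mathbb Q[X]^e$. It treats checks as separate variables, so using a check does not count as involving its digits. The identities below hold when the checks have their defining values.

**Lemma 6.** *For $q\le\rho^{2/3}$ and digits $y_0,\dots,y_{q^2-1}$, there are at most $q^2/h^3$ checks, at most $q^2/h^3$ expressions $P_l$, and expressions $Y_j$ such that*
$$X^j\sum_iX^i\langle\nu,y_i\rangle\,\nu=\sum_lU_{jl}P_l+Y_j\qquad(0\le j<q^2).$$
*Each $P_l$ involves at most $2q\omega^3$ digits, and each $Y_j$ at most $\omega^4$. The blocks $U_{jl}$ and $\Theta_{wi}$ do not depend on $\nu$ and have $\rho^{O(1)}$ bits.*

*Proof.* Form $M=B\otimes B$ as a scalar matrix and let it act on words. Then $M=M_1M_2$, where each factor is a direct sum of $2q$ copies of $B$, up to reordering. Lemma 5 gives $M_i=U_i\Theta_i+\Sigma_i$, so
$$M=M_1U_2\Theta_2+U_1(\Theta_1\Sigma_2)+\Sigma_1\Sigma_2.$$
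Thus $M=U\Theta+\Sigma$, where $\Theta$ has at most $q^2/h^3$ rows with at most $2q\omega$ nonzero entries each, and $\Sigma$ has at most $\omega^2$ per row.

Identify $j=j_1+qj_2$, where $0\le j_1,j_2<q$, with the index $(j_1,j_2)$ of $M$. Pad $y$ with zeros at the other indices. Let $\ell_0,\dots,\ell_{2q-1}$ be the Lagrange polynomials for the nodes $4^0,\dots,4^{2q-1}$. Interpolation in each coordinate gives
$$X^{i+j}=\sum_kM_{jk}\,\ell_{k_1}(X)\ell_{k_2}(X^q)\,M_{ki}\qquad(0\le i,j<q^2).$$
Take the entries of $\Theta y$ as the checks, and put
$$Z_k=\ell_{k_1}(X)\ell_{k_2}(X^q)\,\big\langle\nu,(U(\Theta y)+\Sigma y)_k\big\rangle\,\nu.$$
This expression involves at most $\omega^2$ digits, and $(MZ)_j$ is the left side of the claimed identity. Set $P=\Theta Z$ and $Y=\Sigma Z$. ∎

### 4.2 Combining the blocks

Put
$$c=\Big\lfloor\frac h{20\log_2\omega}\Big\rfloor=\Theta\Big(\frac{\sqrt h}{\log h}\Big),$$
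and take $c\rho$ digits $y_0,\dots,y_{c\rho-1}$. Each variable $w$ will have an integer *level* $\sigma_w$. An expression is *weak* if the coefficient of each variable $w$ in it is divisible by $X^{\sigma_w+1}$.

**Lemma 7.** *There are at most $\rho$ checks, levels for all variables, at most $2\rho$ weak expressions $P_l$, and weak expressions $\psi_d$ such that, for every digit $d$,*
$$\sum_lU_{dl}P_l=X^{\sigma_d-d}\sum_{i<d}X^i\langle\nu,y_i\rangle\,\nu+\psi_d+O(X^{\sigma_d+1}). \tag{2}$$
*Moreover:*

1. *every check has a higher level than the digits that define it;*
2. *each $P_l$ involves at most $\rho^{3/4}$ digits;*
3. *$\psi_d$ involves at most $\omega^5-1$ digits, all with index below $d-\rho$;*
4. *the blocks $U_{dl}$ and $\Theta_{wi}$ do not depend on $\nu$ and have $\rho^{O(1)}$ bits.*

*Proof.* We use the dyadic splitting of on-line multiplication [8]. For $1\le a<c\rho$, define integer intervals $I_a$ and $J_a$ as follows.

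- If $\rho\mid a$, let $I_a=[0,a)$ and $J_a=[a,a+\rho)$.
- Otherwise let $I_a=[a-2^k,a)$ and $J_a=[a,a+2^k)$, where $2^k$ is the largest power of two dividing $a$.

Every pair $i<d$ lies in exactly one $I_a\times J_a$. Every $d$ lies in at most $h+1$ of the $J_a$.

Put $E_0=0$, $E_a=E_{a-1}+|I_a|+1$ and $\sigma_d=E_d+d$. Then
$$E_a+\min I_a=\sigma_{a-1}+2. \tag{3}$$
We have $|I_a|\le c|J_a|$, and $E_d-E_a\le(h/2+1)|J_a|$ for $d\in J_a$. Both quantities are below $q_a^2$, where $q_a=\lceil\sqrt{2h|J_a|}\,\rceil$.

Apply Lemma 6 with $q=q_a$ to the digits of $I_a$, padded with zeros. Give the resulting checks the level $\sigma_{a-1}+1$. Multiply all resulting expressions by $X^{\sigma_{a-1}+2}$, which makes them weak. By (3), the identity with $j=E_d-E_a$ now represents $X^{E_d}\sum_{i\in I_a}X^i\langle\nu,y_i\rangle\nu$. Summing over the $a$ with $d\in J_a$ gives
$$X^{E_d}\sum_{i<d}X^i\langle\nu,y_i\rangle\,\nu=\sum_lU_{dl}P_l+Y_d. \tag{4}$$
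Here $Y_d$ involves at most $(h+1)\omega^4$ digits, all with index below $d$. Each $P_l$ involves at most $2\sqrt{8h\rho}\,\omega^3\le\rho^{3/4}$ digits. The number of checks and the number of $P_l$ are each at most
$$\sum_a\frac{q_a^2}{h^3}\le\frac{8h(h+1)c\rho}{h^3}\le\rho.$$

Finally, for each residue $k$ modulo $\rho$, add $\sum_{d\equiv k}Y_d$ to the list of the $P_l$. Let its block $U_{dl}$ be the identity if $d\equiv k$, and zero otherwise. Put $\psi_d=Y_{d-\rho}+Y_{d-2\rho}+\cdots$. These new expressions involve at most $c(h+1)\omega^4\le\omega^5-1$ digits.

If $d'\ge d+\rho$ and $d'\in J_a$, then $a>d$. Hence $Y_{d'}$ is divisible by $X^{\sigma_d+1}$. So (4) gives (2). ∎

### 4.3 The knapsack instance

Let $\Delta$ be the least common denominator of the entries of all $U_{dl}$ and $\Theta_{wi}$. Let $b\ge2^{\rho^K}$ be an integer, where $K$ is a large absolute constant. Put $\nu=(1,b,\dots,b^{e-1})$ and restrict the digits to $\{0,\dots,b-1\}^e$, where $\langle\nu,\cdot\rangle$ is injective. Let
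$$\mathcal G=\{x\in\Delta^{-1}\mathbb Z^e:\|\Delta x\|_\infty\le b^2\}.$$
By Lemma 7(4), every check takes values in $\mathcal G$.

We describe the instance as a market with word-valued quantities. There is one *good* for each check $w$ and one for each $P_l$. The agents are an *owner* for each digit $i$ and a *dealer* for each $P_l$. Their number is $m_1\le(c+2)\rho$.

Every agent *watches* all checks and some digits. The owner of $i$ starts with digit $i$, and dealer $l$ starts with the digits involved in $P_l$. An agent that watches digit $d$ also watches the digits involved in $\psi_d$. By Lemma 7(3), this closure stops within $c$ steps. Each agent therefore watches at most $\rho^{3/4}\omega^{5c}\le\rho$ digits.

An *option* of an agent is a guess $x_w$ for each variable it watches, with digits in $\{0,\dots,b-1\}^e$ and checks in $\mathcal G$. A dealer also chooses $\xi\in\mathcal G$. The demand and cost of an option are the sums of the following terms, where $t$ is the parameter.

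| Term | Demand | Cost |
|---|---|---|
| each watched digit $d$ | $U_{dl}^{\top}x_d$ of every good $l$ | $\frac12X^{\sigma_d}\langle\nu,x_d\rangle^2-tX^{\sigma_d-d}\langle\nu,x_d\rangle-\langle\psi_d(x),x_d\rangle$ |
| each check $w$ | $x_w$ of good $w$ | $\frac12X^{\sigma_w}\langle x_w,x_w\rangle$ |
| owner of $i$ only | $-m_1\Theta_{wi}x_i$ of every good $w$ | $0$ |
| dealer $l$ only | $-\xi$ of good $l$ | $\langle P_l(x),\xi\rangle$ |

A *solution* picks one option per agent so that the total demand for every good is zero.

**Proposition 4 (Every digit string occurs).** *Let $X>0$ be small enough. For each of the $b^{ec\rho}$ digit strings $y$, there is a unique cheapest solution at $t=\sum_dX^d\langle\nu,y_d\rangle$. In it, every guess is $x_w=y_w$.*

*Proof.* Call an option *truthful* if all its guesses are $x_w=y_w$. If all options are truthful, the demand for good $w$ is $m_1y_w-m_1\sum_i\Theta_{wi}y_i=0$. Exactly one value of dealer $l$'s quantity $\xi$ balances good $l$, and it lies in $\mathcal G$ by Lemma 7(4). So there is exactly one truthful solution.

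Charge the price $P_l(y)$ for good $l$ and the price $-X^{\sigma_w}y_w$ for good $w$. The payments in any solution sum to zero. It therefore suffices to show that each agent's cost plus payment is minimized exactly by its truthful options.

We compare an option with a truthful one, term by term. Write $\mathcal E$ for any quantity that is $O(\sum X^{\sigma_w+1})$, where the sum is over the watched variables with $x_w\ne y_w$. The implied constants do not depend on $X$.

- *A digit $d$.* By (2) and the value of $t$, its cost plus payment is
$$\tfrac12X^{\sigma_d}\langle\nu,x_d\rangle^2-X^{\sigma_d}\langle\nu,y_d\rangle\langle\nu,x_d\rangle+\langle\psi_d(y)-\psi_d(x),x_d\rangle+\langle\zeta_d,x_d\rangle,$$
where $\zeta_d=O(X^{\sigma_d+1})$ does not depend on $x$. Since $\psi_d$ is weak, the excess over the truthful value is $\frac12X^{\sigma_d}\langle\nu,x_d-y_d\rangle^2+\mathcal E$.
- *A check $w$.* The excess is $\frac12X^{\sigma_w}\|x_w-y_w\|_2^2$.
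- *The owner's term.* The excess is $\mathcal E$, by Lemma 7(1).
- *The dealer's term.* Cost plus payment is $\langle P_l(x)-P_l(y),\xi\rangle$. This is $\mathcal E$ because $P_l$ is weak, and it vanishes for every truthful option.

Each wrong guess thus adds $\Omega(X^{\sigma_w})$, while its share of $\mathcal E$ is $O(X^{\sigma_w+1})$. There are finitely many strings and options, so one small $X$ works for all of them. ∎

**Proposition 5 (Small weights).** *There is an absolute constant $K'$ such that the following holds whenever $\log_2C\ge\rho^{K'}$. There are at most $\rho^2$ sets $\mathcal K_i\subseteq\{1,\dots,C\}$ and reals $\alpha_i(k),\beta_i(k)$ such that the problem*
$$\max\Big\{\sum_i\big(\alpha_i(k_i)+t\beta_i(k_i)\big):\ k_i\in\mathcal K_i,\ \sum_ik_i=C\Big\} \tag{5}$$
*has at least $C^{c/20}$ solutions that are each uniquely optimal for some $t$.*

*Proof.* Take $b=\lfloor C^{1/(19e\rho)}\rfloor$. For large $K'$, this is at least $2^{\rho^K}$ and at least $C^{1/(20e\rho)}$. Put $N=b^{9e\rho}$. An option consists of at most $2\rho+1$ words, each with at most $b^{3e}$ possible values. So each agent has at most $N$ options.

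After multiplication by $\Delta$, a demand is an integer vector $(u_0,u_1,\dots)$ with at most $3e\rho$ coordinates, each of absolute value at most $2b^2$. Encode it as $\chi=\sum_ju_jb^{3j}$, so that $|\chi|<N$. Since $2m_1b^2<b^3$, the demands of the agents sum to zero exactly when their codes do.

Number each agent's options by $o\in\{0,\dots,N-1\}$, and give option $o$ the weight $m_1N\chi+o$. These weights are distinct within an agent. Add one agent with zero cost and weights $0,-1,\dots,-(m_1N-1)$. The weights sum to zero exactly when $\sum\chi=0$ and the added agent cancels $\sum o$.

Add $m_1N^2+1$ to all weights, making them positive. The required total becomes $(m_1+1)(m_1N^2+1)\le b^{19e\rho}\le C$. Shift the weights of one agent further so that the total is $C$, and discard weights above $C$. Let the profits be the negated costs. Proposition 4 gives $b^{ec\rho}\ge C^{c/20}$ uniquely optimal solutions. ∎

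### 4.4 The assortment instance

**Theorem 3.** *There are absolute constants $c_0,L_0>0$ such that, for all $\gamma_1,\dots,\gamma_m\in(0,1)$ and $C\le n$ with $L=\min\{\log m,\log\log C\}\ge L_0$,*
$$T_{\rm joint}\ge mn\,C^{\,c_0\sqrt L/\log L}.$$

*Proof.* Let $\rho=2^h$ be the largest power of two with $\rho^2\le m$ and $\rho^{K'}\le\log_2C$. Then $h=\Theta(L)$.

Take the instance (5). For $k\in\mathcal K_i$ put $\iota_i(k)=0$. For other $k$ put $\iota_i(k)=1$ and $\alpha_i(k)=\beta_i(k)=0$. Let nest $i$ be a ladder of $C$ products with
$$s_k=k+\varepsilon\beta_i(k),\qquad \phi_k=1-\varepsilon\iota_i(k)+\varepsilon^2k+\varepsilon^4\alpha_i(k).$$
At $z=1-\varepsilon^3t$,
$$f_i([k],z)=1-\varepsilon\iota_i(k)+(\varepsilon^2+\varepsilon^3t)k+\varepsilon^4\big(\alpha_i(k)+t\beta_i(k)\big).$$

Fix the finitely many values of $t$ given by Proposition 5, and take $\varepsilon$ small. By Lemma 3, a maximizer of $H(\cdot,z)$ offers a nonempty prefix $[k_i]$ in each nest. The terms of order $\varepsilon$ force $k_i\in\mathcal K_i$, and those of order $\varepsilon^2$ force $\sum_ik_i=C$. The terms of order $\varepsilon^4$ then select the optimum of (5).

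We obtain at least $C^{c/20}$ full essential assortments on at most $\rho^2$ nests. Since $4\rho^2\le C$, Proposition 3 gives
$$T_{\rm joint}\ge\Big\lfloor\frac m{\rho^2}\Big\rfloor\Big\lfloor\frac nC\Big\rfloor C^{c/20}\ge mn\,C^{c/20-2},$$
and $c=\Theta(\sqrt L/\log L)$. ∎
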